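# BIAS–VARIANCE TRADEOFFS FOR PLUG-IN ESTIMATION OF ALL LINEAR FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

Suppose that one estimator must be plugged into every linear functional in a Gaussian problem with a compact convex parameter space of dimension $n$. Measure the error for each functional in units of its modulus of continuity, and bound all standard deviations by $\nu\ge1$. It is shown that all biases can then be kept below $\max(\sqrt n/\nu,\,2n^{1/3})$. In the worst case over parameter spaces, this bound is sharp up to a constant when $\nu\le n^{1/6}$, and up to a factor $n^{o(1)}$ whenever $\log\nu\le n^{o(1)}$. The worst-case factor lost in mean squared error is therefore $n^{2/3+o(1)}$. For affine estimators it is of order $n$.

**1. Introduction.** For a single linear functional of a Gaussian mean in a convex set, the possible tradeoffs of bias and variance are known exactly. Low (1995), building on Donoho and Liu (1991) and Donoho (1994), showed that they are determined by a modulus of continuity and attained by affine estimators.

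Over an ellipsoid more is true. By a theorem of Speckman (1979), minimax linear estimators of all linear functionals are obtained by applying those functionals to one smoothing spline, and Low observed that each of these estimators makes an optimal tradeoff. A single fitted function thus serves every functional. In this paper we determine how much of this property survives over general convex sets.

Suppose that we observe

$$Y=Kf+Z,\qquad Z\sim N(0,I_n),\qquad f\in\mathscr F,\tag{1.1}$$

where $\mathscr F\subset\mathbb R^n$ is compact and convex with nonempty interior, and $K$ is any $n\times n$ matrix. By sufficiency and scaling, this covers linear white noise and regression models with an $n$-dimensional parameter and known noise level. Write $|\cdot|$ for the Euclidean norm and $G=\mathscr F-\mathscr F$. The modulus of a linear functional $L$ at the noise level is

$$\omega(L)=\sup\{Lg:\ g\in G,\ |Kg|\le1\}.\tag{1.2}$$

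Taken alone, $L$ can be estimated with standard deviation at most $\omega(L)$ and bias at most $\omega(L)/2$. Its minimax mean squared error is of order $\omega^2(L)$.

Call an estimator $\hat f$ with values in $\mathbb R^n$ *$(\beta,\nu)$-accurate* if

$$|E_fL\hat f-Lf|\le\beta\,\omega(L)\quad\text{and}\quad \operatorname{Var}_f(L\hat f)\le\nu^2\omega^2(L)\tag{1.3}$$

for every linear functional $L$ and every $f\in\mathscr F$. The tradeoff to be studied is

$$\beta_n(\nu)=\sup_{\mathscr F,K}\ \inf\{\beta:\ \text{some measurable }\hat f\text{ is }(\beta,\nu)\text{-accurate}\}.\tag{1.4}$$

Write $\beta_n^A(\nu)$ when $\hat f$ is required to be affine.

Plugging in is known to have limits. Bickel and Ritov (2003) showed that a rate optimal nonparametric estimator cannot be efficient uniformly over very large families of functionals. Derumigny and Schmidt-Hieber (2023) gave bias–variance lower bounds for whole functions and for sparse vectors. These results concern particular models.

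For arbitrary convex sets, the polyhedral estimate of Juditsky and Nemirovski (2020) handles $N$ given functionals, with high probability, at a cost of order $\sqrt{\log N}$ in the error. Applied to a net of all functionals it gives a factor of order $\sqrt n$. So does Speckman's method, once $G$ is replaced by its John ellipsoid. We know of no earlier general bound better than $\sqrt n$.

The correct exponent turns out to be $1/3$. We show that for each fixed $a\ge0$,

$$\beta_n(n^a)=n^{\max(1/2-a,\ 1/3)+o(1)},\qquad \beta_n^A(n^a)\asymp n^{1/2}.\tag{1.5}$$

In the worst case, then, variance can be exchanged for bias until the bias reaches $n^{1/3}$. After that no polynomial increase in variance lowers the exponent. Affine estimators, which are exactly optimal for each functional separately, cannot lower the order of the worst-case bias at all.

Section 2 gives the lower bound $\sqrt n/\nu$, which follows easily from Low's one-dimensional argument. The main results are in the next two sections. Section 3 obtains the upper bound by penalized least squares over a large dilation of the parameter space. Section 4 constructs polytopes which force a bias of nearly $n^{1/3}$. All the lower bounds hold with $K=I$. Consequences for mean squared error are given in Section 5.

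**2. Bounded normal means.** We first record a standard dual description of the modulus. Write $w(L)=\sup_{g\in G}Lg$. It is clear from (1.2) that

$$L=L_0+\langle c,K\,\cdot\,\rangle\quad\text{implies}\quad\omega(L)\le w(L_0)+|c|.\tag{2.1}$$

Conversely, every $L$ has such a decomposition with

$$w(L_0)+|c|=\omega(L).\tag{2.2}$$

To see this, give pairs $(g,z)$ the norm $\max(\|g\|_G,|z|)$, where $\|\cdot\|_G$ is the gauge of $G$. The functional $(g,Kg)\mapsto Lg$ has norm $\omega(L)$ on the graph of $K$, and a Hahn–Banach extension gives (2.2).

**THEOREM 1.** *If $\nu\ge1$, then*

$$\beta_n(\nu)\ge\frac{\sqrt n}{8\nu}.\tag{2.3}$$

*If $0\le\nu<1$, then $\beta_n(\nu)=\infty$.*

PROOF. Let $K=I$ and $\mathscr F=[-\tau,\tau]^n$. Suppose that $\hat f$ is $(\beta,\nu)$-accurate, and put $b(f)=E_f\hat f-f$. Each coordinate functional has modulus $\min(2\tau,1)$, so each $\hat f_i$ has standard deviation at most $d=\nu\min(2\tau,1)$.

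Let $f^+$ and $f^-$ be vertices which differ only in that $f_i^\pm=\pm\tau$. Along the edge joining them, the Cramér–Rao inequality gives $\partial b_i/\partial f_i\le d-1$. Hence, as in (2.15) of Low (1995),

$$b_i(f^+)-b_i(f^-)\le-2\tau(1-d).\tag{2.4}$$

The average of $\langle s,b(\tau s)\rangle$ over $s\in\{-1,1\}^n$ is therefore at most $-n\tau(1-d)$. Since $\omega(\langle s,\cdot\rangle)\le\sqrt n$, it follows that $\beta\ge\sqrt n\,\tau(1-d)$.

For $\nu\ge1$ take $\tau=1/(4\nu)$, so that $d=1/2$. For $\nu<1$ let $\tau\to\infty$. □

The same example shows that an estimator must leave $\mathscr F$ if it is to improve on the order $\sqrt n$. Take $\tau=1$ and suppose that $\hat f\in\mathscr F$. The total variation distance between $N(1,1)$ and $N(-1,1)$ is less than $0.7$, so the left side of (2.4) is at most $1.4-2$. Thus $\beta\ge0.3\sqrt n$. This applies in particular to constrained least squares, to posterior means for priors on $\mathscr F$ and to the polyhedral estimate.

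**3. Least squares over a dilated parameter space.** After a translation we may assume that $0\in\mathscr F$, so that $\mathscr F\subset G$. Since $G$ is a symmetric convex body, the theorem of John (1948) provides a positive definite quadratic form $Q$ with

$$\{Q\le1\}\subset G\subset\{Q\le n\}.\tag{3.1}$$

For $t\ge1$ define

$$\hat f_t(y)=\arg\min_{g\in tG}\ \bigl\{|y-Kg|^2+t^{-1}Q(g)\bigr\}.\tag{3.2}$$

The variance will be controlled by a Lipschitz bound, a familiar device for least squares; see, for example, Kur, Putterman and Rakhlin (2023). The new step is the bound (3.8), which shows how dilation reduces the bias.

**THEOREM 2.** *For every $\mathscr F$ and $K$ in* (1.1) *and every $t\ge1$, the estimator $\hat f_t$ is $(\beta,\nu)$-accurate with*

$$\beta=\max\bigl(t+1,\sqrt{2n/t}\bigr),\qquad \nu=\max\bigl(1,\sqrt t/2\bigr).\tag{3.3}$$

*Moreover, for every $\nu\ge1$,*

$$\beta_n(\nu)\le\max\bigl(\sqrt n/\nu,\ 2n^{1/3}\bigr),\qquad \beta_n^A(\nu)\le2\sqrt n.\tag{3.4}$$

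PROOF. Fix $L$ and decompose it as in (2.2). For $y,y'\in\mathbb R^n$ put $D=\hat f_t(y)-\hat f_t(y')$. Adding the first order conditions for the two minimizers gives

$$|KD|^2+t^{-1}Q(D)\le\langle y-y',KD\rangle.\tag{3.5}$$

Hence $|KD|\le|y-y'|$ and $Q(D)\le t|y-y'|^2/4$. By (3.1), $|L_0D|\le w(L_0)Q(D)^{1/2}$. Thus $L\hat f_t$ is Lipschitz with constant at most

$$\tfrac12\sqrt t\,w(L_0)+|c|\le\max(1,\sqrt t/2)\,\omega(L).$$

The Gaussian Poincaré inequality bounds the variance by the square of this constant.

We turn to the bias. Let $2\Phi(y)$ be the minimum value in (3.2). Then $\Phi$ is the Moreau envelope of the closed convex even function

$$u\mapsto\min\{Q(g)/(2t):\ g\in tG,\ Kg=u\}.$$

It is therefore convex, even and differentiable, and its gradient $y-K\hat f_t(y)$ is 1-Lipschitz [Moreau (1965)]. The function $\Psi(\theta)=E\Phi(\theta+Z)$ is likewise convex and even with 1-Lipschitz gradient, and

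$$\nabla\Psi(Kf)=K(f-E_f\hat f_t).$$

Being convex and even, $\Psi$ is minimized at $0$. Hence

$$\Psi(0)\le\Psi\bigl(\theta-\nabla\Psi(\theta)\bigr)\le\Psi(\theta)-\tfrac12|\nabla\Psi(\theta)|^2.\tag{3.6}$$

To bound $\Psi(Kf)$ for $f\in\mathscr F$, let $U=\hat f_t(Z)$ be the fit to pure noise. The point $g=f+(1-1/t)U$ lies in $G+(t-1)G=tG$, so it is a competitor in (3.2) for $y=Kf+Z$. By convexity,

$$|y-Kg|^2=\bigl|(1-1/t)(Z-KU)+Z/t\bigr|^2\le|Z-KU|^2+|Z|^2/t.$$

Since $\hat f_t$ is an odd function, $EU=0$, and so

$$EQ(g)=Q(f)+(1-1/t)^2EQ(U)\le n+EQ(U).$$

Together these bounds give

$$2\Psi(Kf)\le2\Psi(0)+2n/t.\tag{3.7}$$

From (3.6) and (3.7),

$$|K(E_f\hat f_t-f)|^2\le2n/t.\tag{3.8}$$

Also $E_f\hat f_t-f\in(t+1)G$. The absolute bias of $L\hat f_t$ is therefore at most $(t+1)w(L_0)+\sqrt{2n/t}\,|c|$, which proves (3.3). The choice $t=\min(4\nu^2,n^{1/3})$ yields the first bound in (3.4).

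For the second bound, let $\tilde f(y)$ minimize $|y-Kg|^2+Q(g)$ over all of $\mathbb R^n$. This estimator is linear and satisfies (3.5) with $t=1$, so $\operatorname{Var}_f(L\tilde f)\le\omega^2(L)$. Its mean $g=\tilde f(Kf)$ satisfies

$$|K(f-g)|^2+Q(g)\le Q(f)\le n.$$

Thus $|K(g-f)|\le\sqrt n$ and $g-f\in(\sqrt n+1)G$. It follows that $\tilde f$ is $(2\sqrt n,1)$-accurate. □

**4. Nearly orthogonal priors with matching moments.** The two terms for $\beta$ in (3.3) balance when $t$ is of order $n^{1/3}$. The next theorem shows that no other method improves this exponent, even if it is allowed an enormous variance.

**THEOREM 3.** *For every $\delta>0$ there is a $\gamma>0$ such that, for all sufficiently large $n$,*

$$\beta_n\bigl(\exp(n^\gamma)\bigr)\ge n^{1/3-\delta}.\tag{4.1}$$

*For every $n\ge2$ and every finite $\nu\ge1$,*

$$\beta_n^A(\nu)\ge\sqrt n/20.\tag{4.2}$$

*Both bounds remain true if the supremum in* (1.4) *is restricted to $K=I$ and to centrally symmetric polytopes $\mathscr F$.*

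The idea is to place a signal $x$ in one of two slots and to observe, in effect, only the sum of the slots. An estimator with small bias must reproduce $x$ in the sum. If the signals allowed in the two slots are nearly orthogonal, small bias also forbids putting $x$ in the wrong slot. The estimator must then distinguish the slots, and this takes a huge variance when the two kinds of signal have many moments in common.

Moment matching is an established source of lower bounds; see Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Here it must be combined with near orthogonality of the entire supports.

Let $\pi_0$ and $\pi_1$ be probability measures on $\mathbb R^m$, invariant under $x\mapsto-x$, whose supports $S_0$ and $S_1$ are finite and each span $\mathbb R^m$. Suppose that for some $R,\kappa>0$,

$$|x|=R\ \text{ on }S_0\cup S_1,\qquad |\langle x,x'\rangle|\le\kappa\ \text{ for }x\in S_0,\ x'\in S_1.\tag{4.3}$$

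Put $\lambda=\pi_0-\pi_1$ and

$$\begin{aligned}\Delta^2&=\iint\langle x,x'\rangle e^{\langle x,x'\rangle}\,\lambda(dx)\lambda(dx'),\\ \Delta_A^2&=\iint\langle x,x'\rangle^2\,\lambda(dx)\lambda(dx').\end{aligned}\tag{4.4}$$

**LEMMA 1.** *Let $J=\lceil R^2/\kappa^2\rceil$ and $n\ge2mJ$. If $2\nu\sqrt m\,\Delta<R$, there is a centrally symmetric polytope in $\mathbb R^n$ over which, with $K=I$, every $(\beta,\nu)$-accurate estimator has*

$$\beta\ge\frac{R^2}{10\kappa}.\tag{4.5}$$

*For affine estimators the same holds with $\Delta_A$ in place of $\Delta$.*

PROOF. It is enough to treat $n=2mJ$. For larger $n$, take the product of the polytope with a cube, fix the added parameters at zero and average the estimator over the added observations. This leaves the moduli and biases of the original functionals unchanged, does not increase variances and preserves affinity. It is also enough to use an invertible $K$, since $Kf$ can then be taken as the parameter.

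Write $\iota_0x=(x,0)$ and $\iota_1x=(0,x)$. Let

$$\mathscr F_0=\operatorname{conv}(\iota_0S_0\cup\iota_1S_1)\subset\mathbb R^{2m},\qquad \mathscr F=\mathscr F_0^{\,J}.$$

Denote the blocks of $g\in\mathbb R^n$ by $g_j=(g_{j0},g_{j1})$, $1\le j\le J$. Let $K$ act on each block by

$$K_0(u,v)=\bigl(u+v,\ \eta(u-v)\bigr),$$

where $\eta>0$ will be chosen small. For $z\in\mathbb R^{2m}$ define

$$H(z)=\sum_{s=0}^1(-1)^s\int x\,\exp\Bigl(\langle K_0\iota_sx,z\rangle-\tfrac12|K_0\iota_sx|^2\Bigr)\,\pi_s(dx).$$

For standard normal $z$ we have $EH=0$, by the symmetry of the priors. Also

$$E|H|^2=\sum_{s,s'}(-1)^{s+s'}\iint\langle x,x'\rangle\exp\bigl\{(1+(-1)^{s+s'}\eta^2)\langle x,x'\rangle\bigr\}\,\pi_s(dx)\pi_{s'}(dx').\tag{4.6}$$

This tends to $\Delta^2$ as $\eta\to0$. Fix $\eta>0$ so that

$$2\nu\sqrt m\,(E|H|^2)^{1/2}<R.\tag{4.7}$$

Now let $\hat f$ be $(\beta,\nu)$-accurate, and put $T_j=\hat f_{j0}-\hat f_{j1}$. Consider a parameter $f$ with blocks $f_j=\iota_{s_j}x_j$, where $s_j\in\{0,1\}$ and $x_j\in S_{s_j}$. Associate with it the functional

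$$\begin{aligned}L_fg&=\sum_j(-1)^{s_j}\langle x_j,g_{j0}-g_{j1}\rangle\\&=\sum_j\langle x_j,g_{j0}+g_{j1}\rangle-2\sum_j\langle x_j,g_{j,1-s_j}\rangle.\end{aligned}$$

The first sum in the second line is $\langle c,Kg\rangle$ with $|c|=R\sqrt J\le J\kappa$. By (4.3), the second sum is at most $J\kappa$ in absolute value on $\mathscr F$, and hence at most $2J\kappa$ on $G$. It follows from (2.1) that $\omega(L_f)\le5J\kappa$. Since $L_ff=JR^2$, the bias bound gives

$$\sum_j(-1)^{s_j}\langle x_j,E_fT_j\rangle\ge J(R^2-5\beta\kappa).\tag{4.8}$$

Average (4.8) over independent pairs $(s_j,x_j)$, where $s_j$ is uniform on $\{0,1\}$ and $x_j$ has conditional law $\pi_{s_j}$. To treat the $j$th term, fix the other pairs, and let $f^\circ\in\mathscr F$ be obtained from $f$ by setting block $j$ to zero. Under $f^\circ$ the block $Y_j$ is standard normal, and the exponential in the definition of $H$ is the likelihood ratio of $f$ to $f^\circ$. The average of the $j$th term over $(s_j,x_j)$ is therefore

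$$\tfrac12E_{f^\circ}\langle T_j,H(Y_j)\rangle=\tfrac12E_{f^\circ}\langle T_j-E_{f^\circ}T_j,\,H(Y_j)\rangle.\tag{4.9}$$

Each of the $m$ coordinates of $g_{j0}-g_{j1}$ is bounded by $R$ in absolute value on $\mathscr F$, and so has modulus at most $2R$. Hence

$$E_{f^\circ}|T_j-E_{f^\circ}T_j|^2\le4m\nu^2R^2.$$

By the Cauchy–Schwarz inequality and (4.7), the quantity (4.9) is at most $R^2/2$. Thus $R^2-5\beta\kappa\le R^2/2$, which is (4.5).

If $\hat f$ is affine, then $H$ may be replaced in (4.9) by its orthogonal projection on the affine functions,

$$H_A(z)=\sum_{s=0}^1(-1)^s\int x\,\langle K_0\iota_sx,z\rangle\,\pi_s(dx).$$

Since $E|H_A|^2\to\Delta_A^2$ as $\eta\to0$, the same argument applies. □

To reach the exponent $1/3$ we need both $R^2/\kappa$ and $J$ to be about $\sqrt m$, with $\Delta$ extremely small. The priors will be built from graphs of random polynomials over a finite field. Their limited independence goes back to Joffe (1974), and their small intersections were exploited by Nisan and Wigderson (1994).

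A signal of the required strength on a single graph would be detectable. We therefore iterate the construction along a tree, in a way suggested by the polytopes of Hanner (1956). Detectability is governed by the overlap of two independent supports, as in Addario-Berry, Broutin, Devroye and Lugosi (2010), and on the tree this overlap is a critical branching process.

**LEMMA 2.** *Let $q$ be prime, and let $h$ and $l$ be integers with $1\le h\le q/4$ and $2\le l\le q$. Put $\mu^2=1/(8\sqrt q)$. There are priors $\pi_0$ and $\pi_1$ as above with*

$$m=q^{2h},\qquad R^2=\mu^2q^h,\qquad \kappa=\mu^2l^h,\qquad \Delta<4^{-l}.\tag{4.10}$$

PROOF. For $s\in\{0,1\}$, a random curve of type $s$ is the set

$$\Gamma=\{(a,\ sa^l+p(a)):\ a\in\mathbb F_q\}\subset\mathbb F_q^2,$$

where $p$ is uniformly distributed over the polynomials of degree less than $l$. By interpolation, the values of $p$ at any $l$ distinct points are independent and uniform.

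Consider the rooted tree of depth $h$ in which the children of each internal vertex are labeled by $\mathbb F_q^2$. Its $q^{2h}$ leaves index the coordinates of $\mathbb R^m$. Attach to each internal vertex $v$ an independent curve $\Gamma_v$ of type $s$. Let $A$ be the set of leaves reached from the root by always passing from $v$ to a child with label in $\Gamma_v$. Then $A$ has $q^h$ elements. Define $\pi_s$ to be the law of the vector

$$x_i=\mu\,\varepsilon_i\,1\{i\in A\},$$

where the $\varepsilon_i$ are independent random signs. These priors are symmetric and $|x|^2=\mu^2q^h$. Each support spans $\mathbb R^m$, because signs can be changed one at a time and every leaf belongs to $A$ with positive probability.

*Near orthogonality.* Two curves of different types meet in at most $l$ points, since the difference of their defining polynomials has degree exactly $l$. Sets $A$ and $A'$ of different types therefore share at most $l^h$ leaves. This gives (4.3) with $\kappa=\mu^2l^h$.

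*Moments.* Let $I$ be a set of at most $l$ leaves, and let $I_v$ be the set of labels of those children of $v$ which lie on a path to $I$. Then

$$P(I\subset A)=\prod_vP(I_v\subset\Gamma_v).$$

Each $I_v$ has at most $l$ elements. The corresponding factor is $q^{-\#I_v}$ if the points of $I_v$ have distinct first coordinates, and is zero otherwise. In either case it does not depend on $s$.

A monomial in $x$ has mean zero unless all its exponents are even. If they are all even and the degree is at most $2l+1$, the monomial involves at most $l$ coordinates. Thus $\pi_0$ and $\pi_1$ have the same moments through order $2l+1$, and

$$\iint\langle x,x'\rangle^k\,\lambda(dx)\lambda(dx')=0,\qquad k\le2l+1.\tag{4.11}$$

*Overlap.* Let $x$ and $x'$ be independent draws from the same $\pi_s$, with supports $A$ and $A'$. Then $N=\#(A\cap A')$ is the size of generation $h$ in a Galton–Watson process. The offspring variable $X$ is the number of zeros in $\mathbb F_q$ of a uniform polynomial of degree less than $l$. The values of this polynomial are pairwise independent and uniform, so

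$$EX=1,\qquad EX^2\le2,\qquad 0\le X\le q.$$

Put $\psi(a)=\log Ee^{aX}$. Since $e^u\le1+u+u^2$ on $[0,1]$,

$$\psi(a)\le a+2a^2\le(1+2/q)a,\qquad 0\le a\le1/q.\tag{4.12}$$

Now $\log Ee^{aN}$ is the $h$-fold iterate of $\psi$ at $a$, and $(1+2/q)^h\le e^{1/2}<2$. Starting from $a=1/(2q)$, all these iterates remain in the range covered by (4.12). Hence

$$Ee^{N/(2q)}\le e^{1/q}<2.$$

Write $\langle x,x'\rangle=\mu^2W$. Given $N$, the variable $W$ is a sum of $N$ independent signs. Therefore $Ee^{W/\sqrt q}\le Ee^{N/(2q)}<2$. The odd moments of $W$ vanish, so for even $k$,

$$E\langle x,x'\rangle^k\le2\,k!\,(\mu^2\sqrt q)^k=2\,k!\,8^{-k}.\tag{4.13}$$

Finally, expand the integrand of $\Delta^2$ as $\sum_{k\ge1}\langle x,x'\rangle^k/(k-1)!$. Odd terms vanish by symmetry, and terms with $k\le2l+1$ vanish by (4.11). In each remaining term the contributions of $\pi_0\times\pi_1$ and $\pi_1\times\pi_0$ are nonpositive, and those of $\pi_0\times\pi_0$ and $\pi_1\times\pi_1$ are bounded by (4.13). Hence

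$$\Delta^2\le4\sum_{k\ge2l+2}k\,8^{-k}\le4\sum_{k\ge2l+2}4^{-k}=\tfrac13\,16^{-l}.\qquad\square$$

PROOF OF THEOREM 3. Given $\delta$, fix an integer $h\ge2$ and a number $\gamma$ with

$$\frac{h-1}{3h+1}>\frac13-\delta,\qquad 0<\gamma<\frac1{h(3h+1)}.$$

For large $n$, Bertrand's postulate gives a prime $q$ with

$$\tfrac12n^{1/(3h+1)}\le q\le n^{1/(3h+1)}.$$

Apply Lemma 2 with $l=\lfloor q^{1/h}\rfloor$. Since $R^2/\kappa^2\le8q^{h+1/2}$, we have $2mJ\le q^{3h+1}\le n$ for large $n$. For $\nu=\exp(n^\gamma)$, the choice of $\gamma$ gives

$$2\nu\sqrt m\,\Delta\le2\exp(n^\gamma)\,q^h4^{-l}\to0,$$

whereas $R\to\infty$. Thus for large $n$ Lemma 1 applies, and it yields

$$\beta\ge\tfrac1{10}(q/l)^h\ge\tfrac1{10}q^{h-1}\ge n^{1/3-\delta}.$$

For (4.2), let $m$ be the power of two with $n/4<m\le n/2$. Let $\pi_0$ be uniform on the vectors $\pm\sqrt m\,e_i$. Let $\pi_1$ be uniform on the rows of an $m\times m$ Hadamard matrix and their negatives. Then $R=\kappa=\sqrt m$ and $J=1$. Both priors have identity covariance, so $\Delta_A=0$. The affine part of Lemma 1 gives $\beta\ge\sqrt m/10\ge\sqrt n/20$. □

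**5. The tradeoff and the mean squared error.** Theorems 1–3 combine to give the following statement, which contains (1.5).

**COROLLARY 1.** *If $1\le\nu\le n^{1/6}$, then*

$$\frac{\sqrt n}{8\nu}\le\beta_n(\nu)\le\frac{2\sqrt n}{\nu}.\tag{5.1}$$

*If $\nu_n\ge n^{1/6}$ and $\log\nu_n=n^{o(1)}$, then $\beta_n(\nu_n)=n^{1/3+o(1)}$. For $n\ge2$ and all finite $\nu\ge1$, we have $\sqrt n/20\le\beta_n^A(\nu)\le2\sqrt n$.*

For mean squared error it is enough that the number of observations be finite. Let $\mathscr F$ now be a nonempty convex subset of any real vector space, and let $K$ be a linear map into $\mathbb R^n$. This includes Speckman's setting of regression at $n$ design points, with his ellipsoid replaced by an arbitrary convex class. The decomposition (2.2) remains valid on the span of $G$ whenever $\omega(L)<\infty$, since the Hahn–Banach theorem applies to seminorms.

Write $\mathscr R(L)$ for the minimax mean squared error of $L$ over all measurable estimators. Then

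$$\omega^2(L)/16\le\mathscr R(L)\le\omega^2(L).\tag{5.2}$$

The upper bound is achieved by $\langle c,Y\rangle$ plus a suitable constant, with $c$ as in (2.2). The lower bound is the usual two-point bound: any test between two means at distance at most one has average error probability greater than $1/4$.

The factor lost by plugging in is

$$\rho(\mathscr F,K)=\inf_{\hat f}\ \sup_{L:\,0<\omega(L)<\infty}\ \frac{\sup_{f\in\mathscr F}E_f(L\hat f-Lf)^2}{\mathscr R(L)}.\tag{5.3}$$

**COROLLARY 2.** *With $n$ observations, $\rho(\mathscr F,K)\le144\,n^{2/3}$ for every convex $\mathscr F$ and every linear $K$. For every $\delta>0$ and all sufficiently large $n$, there is a centrally symmetric polytope $\mathscr F\subset\mathbb R^n$ with $\rho(\mathscr F,I)\ge n^{2/3-\delta}$. If $\hat f$ is required to be affine, the supremum of* (5.3) *over the models* (1.1) *lies between $n/400$ and $80n$ for $n\ge2$.*

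PROOF. Assume that $0\in\mathscr F$ and put $t=n^{1/3}$. Let $P(y)$ be the Euclidean projection of $y$ on the closure of $tKG$. The map $P$ is 1-Lipschitz. Repeat the proof of (3.8) with $2\Phi(y)=|y-P(y)|^2$ and the competitor $Kf+(1-1/t)P(Z)$. There is now no penalty term, and the result is

$$|E_fP(Y)-Kf|^2\le n/t.$$

Choose a sequence in $tG$ whose image under $K$ is dense in $tKG$. Let $\hat f(y)$ be its first member with $|K\hat f(y)-P(y)|\le1$. This estimator is measurable and takes countably many values. By (2.2) and the Poincaré inequality,

$$\bigl(E_f(L\hat f-Lf)^2\bigr)^{1/2}\le(t+1)w(L_0)+\bigl(\sqrt{n/t}+2\bigr)|c|\le3n^{1/3}\omega(L).$$

Together with (5.2), this proves the first assertion.

In the model (1.1), an estimator for which the supremum in (5.3) is at most $r$ is $(\sqrt r,\sqrt r)$-accurate, by (5.2). The second assertion therefore follows from the polytopes constructed for (4.1), with $\delta/2$ in place of $\delta$. The affine lower bound follows in the same way from (4.2) with $\nu=\sqrt n$. The affine upper bound follows from (3.4) and (5.2), since $16(4n+1)\le80n$. □

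The lower bounds concern the worst convex set, and particular classes can behave much better, as ellipsoids do. We do not know whether the factor $n^{-\delta}$ in Theorem 3 and Corollary 2 can be replaced by a constant when $\nu$ is polynomial in $n$.
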